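# On Linear Equations That Guarantee Weak Acyclicity of Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential games with $n\ge2$ players and $k\ge2$ strategies each are the solutions of $m=(n-1)k^n-nk^{n-1}+1$ independent homogeneous linear equations in the payoffs. We ask which homogeneous linear systems guarantee that every solution, including those with ties, is weakly acyclic. At least $m$ equations are needed, and we determine all the systems with exactly $m$. Their solution spaces are the coset weighted potential classes and their limits, which we give in closed form. In particular, their solutions have no improvement cycles. For $n\ge3$ this conclusion fails with $m+1$ equations. For two players, the same bound and classification hold if one asks instead that every $2\times2$ sub-game have a pure Nash equilibrium. The results extend to unequal numbers of strategies.

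## 1 Introduction

A finite game need not have a pure Nash equilibrium, and even when it has one, players who improve their payoffs one at a time may be unable to reach it. Potential games, which go back to Rosenthal (1973) and Monderer and Shapley (1996), avoid both difficulties, since every improvement raises a single function of the strategy profile. Many learning rules need less. It is enough for them that the game be *weakly acyclic*, meaning that from each profile some sequence of improvements ends at an equilibrium (see Young, 1993; Fabrikant, Jaggard, & Schapira, 2013).

Potential games can be recognized by linear equations. Monderer and Shapley (1996) used closed paths of length four, and Sandholm (2010) and Hino (2011) reduced the work required. Starting from the potential equation of Cheng (2014), Liu and Zhu (2016) obtained a verification system with the minimal number $m$ of equations. They also showed that it suffices to examine the bi-matrix sub-games.

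Other systems of $m$ equations also make improvements terminate. Examples are those for weighted potential games with fixed weights, and those for coset weighted, or $\gamma$-potential, games (Wang & Cheng, 2020; Abdou, Pnevmatikos, Scarsini, & Venel, 2022). Converse results are known in special models. For instance, a potential is necessary for guaranteeing equilibria in cost sharing games (Gopalakrishnan, Marden, & Wierman, 2014). For a single game, acyclicity and weak acyclicity can be characterized by ordinal versions of the potential (see Milchtaich, 2026). These results do not say which linear spaces consist of such games.

The number $m$ is minimal for verifying that a game is potential. Is it also minimal for guaranteeing that an equilibrium can be reached, and which systems attain it? To our knowledge this question has not been studied. We prove the following for homogeneous linear systems.

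1. If all solutions are weakly acyclic, there are at least $m$ equations. With exactly $m$, this happens if and only if the solution space is a *nested potential class*, and then no solution has an improvement cycle (Theorem 15). For $n\ge3$, one more equation allows cycles (Proposition 20).
2. For two players, the same conclusions hold if weak acyclicity is replaced by the absence of improvement cycles of length four (Theorems 6 and 15).
3. For a system of at most $m$ equations, all solutions are ordinal potential games if and only if all their $2\times2$ sub-games are. This characterizes the coset weighted potential classes (Theorem 18).

The lower bound in the first item follows quickly from the flow decomposition of Candogan, Menache, Ozdaglar, and Parrilo (2011). The main work is the case of equality. The question is modelled on Gerstenhaber's (1958) theorem about the largest spaces of nilpotent matrices. The answer resembles the splitting of weak images of binary matroids in Lucas (1975). It is also related to Gilboa and Schmeidler (2003), who obtain numerical representations of linearly varying rankings under a diversity assumption. Their rankings are transitive by assumption, whereas our main theorem derives the absence of cycles.

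In what follows, $n\ge2$, player $i$ has $k_i\ge2$ strategies, and
$$K=\prod_{i=1}^n k_i,\qquad m=(n-1)K-\sum_{i=1}^n\frac{K}{k_i}+1. \tag{1}$$
We write $\mathbb R^V_0$ for the vectors in $\mathbb R^V$ with sum zero, and $a^\pm=\max(\pm a,0)$. Subspaces are said to converge when their orthogonal projections do.

## 2 Preliminaries

**Definition 1.** Let $S=\prod_i\{1,\dots,k_i\}$. A *game* is a tuple $c=(c_1,\dots,c_n)$ of payoff functions $c_i:S\to\mathbb R$. A *line* of player $i$ is a set of profiles obtained by fixing the strategies of all the other players. A move $x\to y$ on such a line is an *improvement* if $c_i(y)>c_i(x)$. An *equilibrium* is a profile from which there is no improvement. The game is *acyclic* if it has no cycle of improvements. It is *weakly acyclic* if from every profile a path of improvements, possibly empty, leads to an equilibrium.

Acyclic games are weakly acyclic. A *$2\times2$ sub-game* is obtained by restricting two players to two strategies each and fixing the strategies of the others.

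**Definition 2** (Monderer & Shapley, 1996; Wang & Cheng, 2020; Abdou et al., 2022). Fix a weight $w_\ell>0$ for every line $\ell$. The *coset weighted potential class* with these weights consists of the games
$$c_i(x)=w_\ell P(x)+\xi_\ell\qquad(x\in\ell,\ \ell\text{ a line of player }i), \tag{2}$$
where $P:S\to\mathbb R$ and the constants $\xi_\ell$ are arbitrary. For $w\equiv1$ these are the *potential games*. A game is *ordinal potential* if there is a function $P$ such that $c_i(y)-c_i(x)$ and $P(y)-P(x)$ have the same sign in $\{-,0,+\}$ whenever $x,y$ lie on a line of player $i$.

**Definition 3.** A *linear class with $q$ equations* is a subspace $\mathcal L$ of codimension $q$ in the space $\mathbb R^{nK}$ of games.

We shall contract sets of profiles, so we need flows on general graphs. Let $G=(V,E)$ be a finite connected graph without loops. Parallel edges are allowed. An *arc* is an oriented edge, and $\bar e$ is the reverse of the arc $e$. A *flow* is a real function $\omega$ on the arcs with $\omega(\bar e)=-\omega(e)$. Put
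$$\operatorname{div}\omega(v)=\sum_{e\text{ leaving }v}\omega(e),$$
so that $\operatorname{div}\omega\in\mathbb R_0^V$. A *circulation* is a flow with zero divergence.

An arc $e$ is *improving* if $\omega(e)>0$, and a *sink* is a vertex that no improving arc leaves. A *trap* is a nonempty set of vertices that contains no sink and that no improving arc leaves. A flow is *weakly acyclic* if it has no trap. Equivalently, a sink can be reached from every vertex along improving arcs. A linear space of flows is called weakly acyclic if all its members are.

**Lemma 4** (cf. Candogan et al., 2011).

(a) The endpoints of the edges on which a nonzero circulation does not vanish form a trap.

(b) A weakly acyclic space $L$ satisfies $\dim L\le|V|-1$. If equality holds, then $\operatorname{div}:L\to\mathbb R^V_0$ is bijective.

**Proof.** At each of these endpoints the outgoing values sum to zero and are not all zero, so one of them is positive. Every improving arc ends at another such endpoint. This proves (a). Hence $\operatorname{div}$ is injective on $L$, which gives (b). $\square$

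We call a weakly acyclic space of dimension $|V|-1$ *extremal*.

The *profile graph* has vertex set $S$, with an edge between any two profiles on a common line. A game $c$ defines the flow $Dc(x,y)=c_i(y)-c_i(x)$, where $i$ is the player who moves. The game is weakly acyclic exactly when $Dc$ is.

The kernel $\mathcal Z$ of $D$ consists of the games in which each $c_i$ is constant on every line of player $i$. Its dimension is $\sum_iK/k_i$. Therefore a linear class $\mathcal L$ with $q$ equations satisfies
$$q\ \ge\ m+(K-1-\dim D\mathcal L),\quad\text{with equality if and only if }\mathcal Z\subseteq\mathcal L. \tag{3}$$

## 3 Bi-matrix games

In this section $n=2$, so $m=(k_1-1)(k_2-1)$. An improvement cycle of length four goes around a $2\times2$ sub-game, and such a sub-game has a cycle exactly when it has no equilibrium. We start with a variant of Shapley's (1964) observation that a matrix has a saddle point if all its $2\times2$ submatrices do.

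**Lemma 5.** Let $Z=(z_{xy})$ be a nonzero matrix whose row and column sums vanish. Then the game $(Z,-Z)$ has an improvement cycle of length four. The cycle can be chosen to avoid any one prescribed zero entry of $Z$.

**Proof.** Rows $x,x'$ and columns $y,y'$ carry such a cycle if
$$\min(z_{xy},z_{x'y'})>\max(z_{xy'},z_{x'y}). \tag{4}$$
Let $x_0$ be the row of the prescribed entry, or any row if no entry is prescribed. Let $X$ be the set of nonzero rows other than $x_0$. It is nonempty because the column sums vanish. For $x\in X$, the sets $Y_x^+=\{y:z_{xy}>0\}$ and $Y_x^-=\{y:z_{xy}<0\}$ are nonempty.

If two of the sets $Y_x^+$, or two of the sets $Y_x^-$, are incomparable under inclusion, then (4) holds for two rows in $X$ and suitable columns. Otherwise both families are chains, and we can choose
$$y\in\bigcap_{x\in X}Y_x^+,\qquad y'\in\bigcap_{x\in X}Y_x^-.$$
The column sums give $z_{x_0y}<0<z_{x_0y'}$. So (4) holds with $x'=x_0$ and any $x\in X$, and all four entries are nonzero. $\square$

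**Theorem 6.** Let $\mathcal L$ be a linear class of bi-matrix games with $q$ equations. Suppose that no game in $\mathcal L$ has an improvement cycle of length four. Then $q\ge(k_1-1)(k_2-1)$. If equality holds, every game in $\mathcal L$ is acyclic.

**Proof.** The games $(Z,-Z)$ with zero row and column sums form a space of dimension $m$. By Lemma 5 it meets $\mathcal L$ only in $0$, so $q\ge m$.

Let $q=m$ and fix a profile $v$. Consider the games $(Z,-Z)+h$, where $Z$ is as above, $z_v=0$, and both payoffs of $h$ vanish outside $v$. They form a space of dimension at least $(m-1)+2$, so some nonzero one lies in $\mathcal L$. Lemma 5 forces $Z=0$. Thus, for every $v$, the class $\mathcal L$ contains a nonzero game $h_v$ that vanishes outside $v$.

Suppose that some game in $\mathcal L$ has an improvement cycle. Choose $c\in\mathcal L$ and a cycle of $c$ whose length is least over the whole class. No line contains two moves of this cycle. Indeed, suppose that $u\to u'$ and $z\to z'$ were two such moves of player $i$, with $c_i(u)\le c_i(z)$. Then $u\to z'$ would be an improvement and would shorten the cycle. Hence the cycle has the form
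$$(x_1,y_1)\to(x_1,y_2)\to(x_2,y_2)\to(x_2,y_3)\to(x_3,y_3)\to\cdots\to(x_1,y_1),$$
with $r\ge3$ distinct rows and $r$ distinct columns. The profile $v=(x_1,y_3)$ is not on it. Put
$$\alpha_1=c_1(x_2,y_3)<\alpha_2=c_1(x_3,y_3),\qquad \beta_1=c_2(x_1,y_1)<\beta_2=c_2(x_1,y_2).$$

Adding a multiple of $h_v$ to $c$ changes only the payoff pair $(\alpha,\beta)$ at $v$, and this pair ranges over a whole straight line in $\mathbb R^2$. If $\beta>\beta_1$ and $\alpha<\alpha_2$, the improvements $(x_1,y_1)\to v\to(x_3,y_3)$ shorten the cycle. If $\alpha>\alpha_1$ and $\beta<\beta_2$, the improvements $(x_2,y_3)\to v\to(x_1,y_2)$ close a cycle of length four. Both cases are excluded, so the straight line lies in
$$\{\alpha\le\alpha_1,\ \beta\le\beta_1\}\ \cup\ \{\alpha\ge\alpha_2,\ \beta\ge\beta_2\}.$$
These closed quadrants are disjoint, and neither contains a straight line. This is a contradiction. $\square$

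**Remark 7.** Theorem 6 is an ordinal counterpart of the four-cycle test for potential games. It concerns a whole class rather than a single game. It does not extend to three players, as Example 19 shows.

## 4 The general case

We first determine the extremal spaces on an arbitrary connected graph $G$, and then return to games.

**Definition 8.** A *hierarchy* on $V$ is a family $\mathcal H$ of nonempty subsets of $V$ that contains $V$ and all singletons, and in which any two members are disjoint or nested. A member $A$ with $|A|\ge2$ is *inner*. It is partitioned by its maximal proper subsets in $\mathcal H$, called its *children*. We write $A_x$ for the child containing $x\in A$.

For an edge $e$, let $A(e)$ be the smallest member containing both its ends. Fix weights $w_e\ge0$ such that, for every inner $A$, the edges with $A(e)=A$ and $w_e>0$ connect the children of $A$. The *nested space* with these data consists of the flows
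$$\omega(e)=w_e\,\bigl(p(A_y)-p(A_x)\bigr)\qquad(e\text{ from }x\text{ to }y,\ A=A(e)), \tag{5}$$
where $p:\mathcal H\to\mathbb R$ is arbitrary.

**Lemma 9.** A nested space has dimension $|V|-1$, and none of its flows has a cycle of improving arcs. For each vertex $v$, the space is spanned by those of its flows for which $v$ is a sink.

**Proof.** The flow (5) vanishes exactly when $p$ is constant on the children of each inner member. So the dimension is the sum, over inner members, of the number of children minus one. This sum is $|V|-1$.

Given a cycle of improving arcs, let $A$ be the smallest member containing it. The value $p(A_x)$ is unchanged along arcs inside a child of $A$, and increases along arcs between children. At least one arc is of the second kind, which is impossible on a cycle.

Finally, $v$ is a sink whenever $p(A_v)>p(A')$ for every inner $A\ni v$ and every other child $A'$ of $A$. These conditions define a nonempty open set of functions $p$, whose image spans the space. $\square$

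A *star flow* at $v$ is a nonzero flow that vanishes on the edges not incident with $v$ and is nonnegative on the arcs leaving $v$.

**Lemma 10.** If $|V|\ge2$, an extremal space contains a star flow at every vertex.

**Proof.** The proof is given in the Appendix.

**Lemma 11.** Let $L$ be a space of flows of dimension $|V|-1$ that contains a star flow $s_v$ at every vertex $v$. Then there are a set $B\subseteq V$ with $|B|\ge2$, and weights $w_e\ge0$ on the edges inside $B$, with the following properties.

(a) The edges of positive weight connect $B$.

(b) For $v\in B$, the flow $s_v$ is nonzero exactly on the edges at $v$ that lie inside $B$ and have positive weight.

(c) For every $P\in\mathbb R^B$, the space $L$ contains the flow that equals $w_e(P(y)-P(x))$ on each arc $e$ from $x$ to $y$ inside $B$ and vanishes elsewhere.

**Proof.** The $|V|$ flows $s_v$ are linearly dependent. Choose a minimal dependent subfamily, indexed by $B$, and write
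$$\sum_{v\in B}\lambda_vs_v=0,\qquad\lambda_v\neq0. \tag{6}$$
Then $|B|\ge2$. On an arc $e$ from $x\in B$ to a vertex outside $B$, equation (6) gives $s_x(e)=0$. On an arc $e$ from $x$ to $y$ inside $B$, it gives
$$\lambda_xs_x(e)=\lambda_ys_y(\bar e).$$
Denote this common value by $w_e$.

Consider the graph on $B$ formed by the edges with $w_e\ne0$. The part of the sum (6) belonging to any one of its components vanishes. By minimality the graph is connected. Along each of its edges, $\lambda_x$ and $\lambda_y$ have the same sign, so we may take all $\lambda_v>0$. This proves (a) and (b). The flow in (c) is $-\sum_{v\in B}P(v)\lambda_vs_v$. $\square$

**Proposition 12.** A space of flows on a connected graph is extremal if and only if it is nested.

**Proof.** Nested spaces are extremal by Lemma 9. We prove the converse by induction on $|V|$. The case $|V|=1$ is trivial.

Let $L$ be extremal and $|V|\ge2$. Lemmas 10 and 11 give a set $B$. Let $L_B\subseteq L$ be the space of flows in Lemma 11(c), which has dimension $|B|-1$. Form $G'$ by deleting the edges inside $B$ and identifying $B$ to one vertex $b$. Let $L'$ be the space of restrictions to $G'$ of the flows in $L$.

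*Step 1: $L'$ is weakly acyclic.* Suppose that $\omega\in L$ restricts to a flow with a trap $W$. If $b\notin W$, then $W$ is a trap of $\omega$, a contradiction.

If $b\in W$, some improving arc leaves $B$ from a vertex $r\in B$. Take a spanning tree of $B$ made of edges of positive weight. By adding a member of $L_B$ to $\omega$, we can prescribe its values on this tree arbitrarily. Choose them so that every tree arc directed towards $r$ is improving. Then $B$ contains no sink, and $(W\setminus\{b\})\cup B$ is a trap. This is again a contradiction.

*Step 2: $L'$ is nested.* The kernel of the restriction $L\to L'$ consists of flows supported inside $B$. It is weakly acyclic on the induced graph $G[B]$, since a trap there is a trap in $G$. By Lemma 4 its dimension is at most $|B|-1$. So it equals $L_B$, and $L_B$ is extremal on $G[B]$. It follows that $\dim L'=|V|-|B|$. Hence $L'$ is extremal, and it is nested by induction.

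*Step 3: the two parts are independent.* By Lemma 4(b) applied to $L_B$, each $\omega'\in L'$ has a unique extension in $L$ whose restriction to $G[B]$ is a circulation of $G[B]$. Call this circulation $\tau(\omega')$. The map $\tau$ is linear.

Suppose that $b$ is a sink of $\omega'$. Then no improving arc leaves $B$. If $\tau(\omega')$ were nonzero, its trap from Lemma 4(a) would be a trap of the extension. Thus $\tau(\omega')=0$. By Lemma 9 such flows $\omega'$ span $L'$, so $\tau=0$.

Consequently $L=L_B\oplus L'$, where the flows of $L'$ are extended by zero. In the hierarchy of $L'$, replace $b$ by the elements of $B$ and add their singletons. With the weights from Lemma 11 on the edges inside $B$, this represents $L$ in the form (5). $\square$

We now translate this result into payoffs.

**Definition 13.** Fix a hierarchy $\mathcal H$ on $S$, and let $A(\ell)$ be its smallest member containing the line $\ell$. Fix weights $w_\ell\ge0$ such that, for every inner $A$, the lines with $A(\ell)=A$ and $w_\ell>0$ connect the children of $A$. Here a line joins all the children that it meets. The *nested potential class* with these data consists of the games
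$$c_i(x)=w_\ell\,p\bigl(A(\ell)_x\bigr)+\xi_\ell\qquad(x\in\ell,\ \ell\text{ a line of player }i), \tag{7}$$
where $p:\mathcal H\to\mathbb R$ and the constants $\xi_\ell$ are arbitrary.

Thus one potential governs the moves between the largest blocks of profiles, each block has its own potential for the moves between its sub-blocks, and so on. If $S$ is the only inner member and all weights are positive, (7) becomes (2).

**Lemma 14.** A linear class $\mathcal L$ is a nested potential class if and only if $\mathcal Z\subseteq\mathcal L$ and $D\mathcal L$ is a nested space on the profile graph.

**Proof.** Given (7), assign to an edge $e$ of the line $\ell$ the weight $w_\ell$ if $A(e)=A(\ell)$, and the weight $0$ otherwise. Then $D\mathcal L$ is the space (5), and clearly $\mathcal Z\subseteq\mathcal L$.

Conversely, let $D\mathcal L$ be given by (5). Fix a line $\ell$ and put $A=A(\ell)$. For distinct $x,y,z\in\ell$, the identity
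$$\omega(x,y)+\omega(y,z)+\omega(z,x)=0$$
holds for all $p$, and we compare coefficients. If $x,y$ lie in one child of $A$ and $z$ in another, we get $w_{xy}=0$ and $w_{xz}=w_{yz}$. If they lie in three different children, we get $w_{xy}=w_{yz}=w_{xz}$.

The line meets at least two children, so its edges inside a child have weight zero. Its other edges form a connected graph in which adjacent edges have equal weights. Call the common weight $w_\ell$. Then $D\mathcal L$ is the space of flows of the games (7). Since $\mathcal Z\subseteq\mathcal L$, the two classes coincide. $\square$

**Theorem 15.** Let $\mathcal L$ be a linear class with $q$ equations. If every game in $\mathcal L$ is weakly acyclic, then $q\ge m$. Every nested potential class has exactly $m$ equations. If $q=m$, the following statements are equivalent:

(i) every game in $\mathcal L$ is weakly acyclic;

(ii) every game in $\mathcal L$ is acyclic;

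(iii) $\mathcal L$ is a nested potential class;

(iv) $\mathcal L$ is a limit of coset weighted potential classes.

For $n=2$ they are also equivalent to:

(v) every $2\times2$ sub-game of every game in $\mathcal L$ has an equilibrium.

**Proof.** The bound follows from (3) and Lemma 4. The count for nested potential classes follows from (3) and Lemmas 9 and 14.

(i)$\Rightarrow$(iii). By (3) and Lemma 4, $\mathcal Z\subseteq\mathcal L$ and $D\mathcal L$ is extremal. Apply Proposition 12 and Lemma 14.

(iii)$\Rightarrow$(iv). Let $d(A)$ be the number of members of $\mathcal H$ that properly contain $A$. For $t>0$ put
$$w_\ell(t)=(w_\ell+t)\,t^{-d(A(\ell))},\qquad P_t(x)=\sum_{A\ni x,\ A\text{ inner}}t^{d(A)}p(A_x).$$
Let $\mathcal L_t$ be the class (2) with weights $w_\ell(t)$. On a line $\ell$, the terms of $P_t$ with $A\supsetneq A(\ell)$ are constant. Hence, up to a term that is constant on $\ell$,
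$$w_\ell(t)P_t(x)=w_\ell\,p(A(\ell)_x)+O(t)\qquad(x\in\ell,\ t\to0).$$
So every game in $\mathcal L$ is a limit of games in $\mathcal L_t$. The dimensions are equal, and applying this to a basis of $\mathcal L$ gives $\mathcal L_t\to\mathcal L$.

(iv)$\Rightarrow$(ii). The games (2) are acyclic, and an improvement cycle survives small changes of the payoffs.

The implications (ii)$\Rightarrow$(i) and (ii)$\Rightarrow$(v) are immediate. For $n=2$, the implication (v)$\Rightarrow$(ii) is Theorem 6. $\square$

For acyclicity, nothing is gained by allowing constant terms in the equations.

**Corollary 16.** Let $\mathcal L$ have $q$ equations, and suppose that every game in an affine space $c^0+\mathcal L$ is acyclic. Then $q\ge m$. If $q=m$, then $c^0\in\mathcal L$ and $\mathcal L$ is a nested potential class.

**Proof.** If $c\in\mathcal L$ had an improvement cycle, so would $c^0+tc$ for large $t$. Hence Theorem 15 applies to $\mathcal L$. If $q=m$, Lemma 4(b) gives $c\in\mathcal L$ such that $D(c^0+c)$ is a circulation. This circulation is zero by Lemma 4(a). Thus $c^0+c\in\mathcal Z\subseteq\mathcal L$. $\square$

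Symmetry singles out the solution space of the system of Liu and Zhu (2016).

**Corollary 17.** Let all $k_i$ be equal, and let $\mathcal L$ be a linear class of weakly acyclic games with $m$ equations. If $\mathcal L$ is invariant under renaming the players and under renaming each player's strategies, then $\mathcal L$ is the class of potential games.

**Proof.** Let $W$ be the space of vectors $a\in\mathbb R^n$ for which $\mathcal L$ contains the game with payoff vector $a$ at a profile $v$ and zero elsewhere. Since $\mathcal Z\subseteq\mathcal L$, Lemma 10 gives $W\ne0$. By invariance $W$ does not depend on $v$. Hence $(a_1P,\dots,a_nP)\in\mathcal L$ for all $a\in W$ and all $P:S\to\mathbb R$.

Suppose that $a_i>0>a_j$ for some $a\in W$. Take $P(x)=\sigma(x_i)\sigma(x_j)$, where $\sigma(1)=1$ and $\sigma=-1$ otherwise. The resulting game has no equilibrium, which is impossible. So $W$ contains no nonzero vector with sum zero, and it is spanned by one nonnegative vector. Invariance under renaming the players makes this vector constant. Thus $\mathcal L$ contains all potential games, and the dimensions agree. $\square$

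The next theorem is an ordinal form of the bi-matrix sub-game criterion. It holds for any number of players.

**Theorem 18.** For a linear class $\mathcal L$ with at most $m$ equations, the following statements are equivalent:

(i) every $2\times2$ sub-game of every game in $\mathcal L$ is ordinal potential;

(ii) every game in $\mathcal L$ is ordinal potential;

(iii) $\mathcal L$ is a coset weighted potential class.

**Proof.** Only (i)$\Rightarrow$(iii) needs proof. Put $L=D\mathcal L$. Fix a profile $z$, rename the strategies so that $z=(k_1,\dots,k_n)$, and list the profiles lexicographically.

Let $v$ be any profile except the first. Consider the flows in $L$ that vanish on all edges between profiles preceding $v$. For each $i$ with $v_i>1$, such a flow has a single value $a_i$ on all arcs into $v$ from earlier profiles on the line of player $i$.

For two such players $i,j$, take the $2\times2$ sub-game at $v$ with strategies $\{v_i-1,v_i\}$ and $\{v_j-1,v_j\}$. Its ordinal potential is constant on the three profiles other than $v$, so $a_i$ and $a_j$ have the same sign. In particular, if one $a_i$ vanishes, they all do. Hence adding $v$ raises by at most one the dimension of the restriction of $L$ to the edges between listed profiles.

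Therefore $\dim L\le K-1$. By (3), equality holds and $\mathcal Z\subseteq\mathcal L$. So every step raises the dimension by exactly one. The last step gives a star flow at $z$ that is positive on all arcs leaving $z$.

Since $z$ was arbitrary, Lemma 11 applies to these star flows. By its part (b), no edge leaves $B$ and all weights are positive. Thus $B=S$, and by dimension $L$ is the space in Lemma 11(c). The proof of Lemma 14 shows that the weights are constant on each line, which gives (2). $\square$

## 5 An example

**Example 19.** Let $n=3$ and let each player have the strategies $0,1$, so that $m=5$. Write $g_i$ for the gain of player $i$ in moving from $0$ to $1$. It is a function of the other two strategies. We compare three systems.

*Five equations.* Require $g_3$ to be constant, which takes three equations. Require players 1 and 2 to play a potential game when $x_3=0$, and a weighted potential game with weights $1,2$ when $x_3=1$. This is a nested potential class whose inner members are $S$ and the two faces $x_3=0$ and $x_3=1$.

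*Three equations.* Call the edge of player $i$ with $(x_{i+1},x_{i+2})=(0,1)$ *special*, where indices are taken modulo 3. The special edges are
$$\{001,101\},\qquad\{100,110\},\qquad\{010,011\}.$$
Each face of the cube contains exactly one of them. Requiring $g_i=0$ on these edges therefore excludes all improvement cycles of length four with fewer than $m$ equations. So Theorem 6 fails for three players.

*Six equations.* Require $g_i$ to take one value $a_i$ on the three other edges of player $i$, and leave its value $b_i$ on the special edge free. This pattern of dependence is borrowed from the three-party process without causal order described by Baumeler and Wolf (2016). For $a_i=-1$ and $b_i=1$ there is the improvement cycle
$$100\to110\to010\to011\to001\to101\to100.$$

Nevertheless, every game in this class is weakly acyclic. It suffices to show that an equilibrium can be reached from any improvement cycle. A player $i$ who moves on the cycle moves in both directions. Hence $a_ib_i<0$, and the cycle uses that player's special edge. No face contains two special edges, so all three players move. The cycle therefore visits all six nonconstant profiles, and none of them is an equilibrium.

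Suppose that the $a_i$ do not all have the same sign. By cyclic symmetry we may assume $a_1>0>a_2$. Then $001$ is an equilibrium if $a_3>0$, and $110$ is one if $a_3<0$. Both cases are excluded. If all $a_i<0$, the improvement $100\to000$ reaches an equilibrium. If all $a_i>0$, the improvement $110\to111$ does.

**Proposition 20.** For every $n\ge3$ and all $k_i\ge2$, there is a linear class with $m+1$ equations in which every game is weakly acyclic and some game has an improvement cycle.

**Proof.** Start with the last class of Example 19, and temporarily give each further player a single strategy. This class contains $\mathcal Z$, and its space of flows has dimension $K-2$.

Now add strategies one at a time. When player $i$ receives a new strategy, leave her payoffs at the new profiles free, and require every other player to be indifferent along his lines of new profiles. The class still contains $\mathcal Z$. Both $K$ and the dimension of the space of flows grow by the number of new profiles. By (3), the final class has $m+1$ equations, and it retains the cycle.

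Each step preserves weak acyclicity. A new profile is either an equilibrium or admits an improvement to an old profile. From an old profile, an equilibrium of the old game can be reached. If it is no longer an equilibrium, the new strategy is the best reply of player $i$, and moving to it gives an equilibrium. $\square$

## 6 Conclusions

The minimal number of equations for verifying a potential game is also the minimal number of homogeneous linear equations that make every solution weakly acyclic. The systems attaining it describe exactly the nested potential classes, so at this size weak acyclicity of the whole class forces acyclicity. For two players it is enough to exclude cycles of length four. For three or more players, a single extra equation permits weakly acyclic classes with cycles. The classification of the classes with $m+1$ equations remains open.

## Appendix: Proof of Lemma 10

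We use a standard consequence of degree theory: a continuous map between spheres that is homotopic to a homeomorphism is surjective. For two-point spheres this is trivial. Arguments of this kind are familiar from piecewise linear resistor networks.

Let $L$ be extremal, fix $v\in V$, and let $d$ be the degree of $v$. For real $M\ge1$ and $\omega\in L$, define a flow $\Phi_M\omega$ as follows. On the edges not incident with $v$, put $\Phi_M\omega=M\omega$. On an arc $e$ leaving $v$, put
$$\Phi_M\omega(e)=\omega(e)^+-M\,\omega(e)^-.$$
The flows $\Phi_M\omega$ and $\omega$ have the same signs, and hence the same traps. By Lemma 4(a), the map
$$F_M=\operatorname{div}\circ\,\Phi_M:\ L\to\mathbb R^V_0$$
vanishes only at $0$. It is jointly continuous in $M$ and $\omega$, and $F_1$ is a linear isomorphism by Lemma 4(b). So $F_M/\|F_M\|$, as a map between the Euclidean unit spheres of $L$ and $\mathbb R^V_0$, is homotopic to a homeomorphism. It is therefore surjective.

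Fix a vertex $u\ne v$, and let $\delta_v,\delta_u$ be the coordinate vectors of $v$ and $u$. For every $M$ there are a unit vector $\omega_M\in L$ and a number $t_M>0$ with
$$F_M(\omega_M)=t_M(\delta_v-\delta_u). \tag{8}$$
At the vertex $v$, equation (8) gives
$$t_M+M\sum_{e\text{ leaving }v}\omega_M(e)^-=\sum_{e\text{ leaving }v}\omega_M(e)^+\le d. \tag{9}$$
Thus $t_M\le d$, and the absolute values of $\Phi_M\omega_M$ on the edges at $v$ sum to at most $2d$. At a vertex $x\ne v$, equation (8) now gives
$$\Bigl|\sum_{e\text{ leaving }x\text{ in }G-v}\omega_M(e)\Bigr|\le\frac{3d}{M}. \tag{10}$$

Let $s\in L$ be a limit point of $\omega_M$ as $M\to\infty$. Then $\|s\|=1$. By (9), $s$ is nonnegative on the arcs leaving $v$, so no improving arc enters $v$. By (10), the restriction of $s$ to $G-v$ is a circulation.

Suppose that this circulation is nonzero. By Lemma 4(a), whose proof does not use connectedness, it has a trap in $G-v$. Since no improving arc enters $v$, this is also a trap of $s$ in $G$, contrary to weak acyclicity. Hence $s$ vanishes on $G-v$ and is a star flow at $v$. $\square$
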